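# A SHARP PENALTY WINDOW FOR ORTHOGONAL NONNEGATIVE MATRIX FACTORIZATION OVER THE NULL SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li and Luo compute an orthogonal nonnegative matrix factorization (ONMF) of order $r$ by applying an augmented Lagrangian algorithm to a null space model. This paper gives sharp bounds on how the fixed points of that algorithm depend on its penalty parameter $\rho$. Let the data be a nonnegative matrix $A+\Delta A$, where $A$ has an exact ONMF. Assume that $\sigma$, the least singular value of any pair of columns of its left factor, is positive. If $2\rho<\sigma^2$, the projection at every fixed point is within Frobenius distance $2\sqrt2\,\sigma\|\Delta A\|_F/(\sigma^2-2\rho)$ of the true one. This coefficient is best possible for each value of $\rho/\sigma^2$. If $2\rho\ge\sigma^2$, a wrong fixed point exists without any noise, for every $A$ with at least $r-1$ columns outside a closest pair of clusters. If $2\rho\ge\|\Delta A\|_F^2$, every global minimizer is a fixed point. Examples with $r=2$, growing dimension and arbitrarily small noise show that no smaller multiple of $\|\Delta A\|_F^2$ suffices. Accumulation points of the algorithm are fixed points whenever its penalties stay bounded.

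**Key words.** Orthogonal nonnegative matrix factorization, null space, augmented Lagrangian method, penalty parameter, lower bound.

**MSC codes.** 90C26, 90C30, 15A23

## 1. Introduction.

Let $\tilde A\in\mathbb R_+^{m\times n}$ be a data matrix and let $2\le r<n$. ONMF seeks an approximation $\tilde A\approx BC^\top$ with $B\in\mathbb R_+^{m\times r}$ and $C\in\mathbb O_+^{n\times r}:=\{C\ge0\mid C^\top C=I\}$. Chen, Li and Luo [6] recast this task as the minimization of $\frac12\|\tilde AZ\|^2$ over $Z\in\mathbb R^{n\times(n-r)}$ with $Z^\top Z=I$ and $ZZ^\top\le I$ entrywise. In terms of $P=I-ZZ^\top$, their model is

$$\min\ f(P):=\tfrac12\|\tilde A(I-P)\|^2,\qquad\text{subject to}\quad P\in\mathcal P_+ . \tag{1.1}$$

Here $\mathcal P$ is the set of $n\times n$ orthogonal projections of rank $r$, and $\mathcal P_+$ consists of its entrywise nonnegative members. By [6, Lemma 2.1], $\mathcal P_+=\{CC^\top\mid C\in\mathbb O_+^{n\times r}\}$.

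Suppose that $\tilde A=A+\Delta A$, where $A=B_*C_*^\top$ is an exact ONMF, and put $P_*=C_*C_*^\top$. When $A$ has rank $r$, [6, Theorem 2.4] shows that a global minimizer $P$ of (1.1) satisfies

$$\|P-P_*\|\le 2\sqrt2\,\|\Delta A\|/\sigma_r(A). \tag{1.2}$$

For the augmented Lagrangian (AL) algorithm, [6, Theorem 3.2] shows that accumulation points are feasible and stationary. However, the multiplier in [6, Definition 3.1] is unrestricted, and the choice $-\frac12\tilde A^\top\tilde A$ makes every feasible point stationary. Neither theorem therefore bounds the error of a computed solution. We ask for the best bound of this kind at the fixed points of the algorithm.

The answer involves the penalty parameter $\rho$ and the number

$$\sigma:=\min_{p\ne q}\ \sigma_2\big([\,b_p^*,\ b_q^*\,]\big),$$

where $b_1^*,\dots,b_r^*$ are the columns of $B_*$. **We assume throughout that $\sigma>0$**, which means that these columns are nonzero and pairwise nonparallel. For $0\le 2\rho<\sigma^2$, define

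$$\mathcal E_\rho:=\frac{2\sqrt2\,\sigma}{\sigma^2-2\rho}\,\|\Delta A\|. \tag{1.3}$$

Our results identify the window

$$\|\Delta A\|^2\le 2\rho<\sigma^2 \tag{1.4}$$

and show that the constants at both ends are exact.

- **The error bound.** If $2\rho<\sigma^2$, every fixed point satisfies $\|P-P_*\|\le\mathcal E_\rho$ (Theorem 2.6). The coefficient in (1.3) is optimal for all $n$, $r$ and $\rho/\sigma^2$ (Theorem 4.1). The bound applies to accumulation points of the algorithm when its penalties never exceed $\rho$ (Theorem 3.1). For the variant with a constant penalty, one inner sweep and no restarts, it holds asymptotically in mean square from every start (Theorem 3.2).
- **The upper end.** Suppose at least $r-1$ columns of $A$ lie outside a pair of clusters attaining $\sigma$. Then some noise of norm $(\sigma-\sqrt{2\rho})_+$ creates a fixed point at distance at least $\sqrt2$ from $P_*$ (Theorem 4.2). For each such $A$, the coefficient in (1.3) is thus optimal within a factor of two, and no finite coefficient works when $2\rho\ge\sigma^2$.
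- **The lower end.** Every global minimizer is a fixed point once $\rho$ reaches the optimal value of (1.1), and hence once $2\rho\ge\|\Delta A\|^2$ (Theorem 2.4). Neither threshold can be multiplied by a constant less than one uniformly in $n$, even for $r=2$ and arbitrarily small noise (Theorem 4.4).

Earlier work addresses related questions. The exact penalty results in [5, 8] concern minimizers of penalized problems in the variable $C$. Analyses of nonconvex splitting methods such as [9, 10] give stationarity for large penalties. Barber and Sidky [2] bound averaged iterates under an assumption of restricted strong convexity. Fixed-point conditions that depend on a step size appear in sparse optimization [3], and the cost of merging two clusters, which is what $\sigma^2$ measures, is familiar from the stability theory of $k$-means [11].

Our multipliers are modeled on the rank-one block certificate of Iguchi, Mixon, Peterson and Villar [7], which builds on [1]. Those papers certify that a convex relaxation of $k$-means is exact for well-separated clusters. Here a reflection argument bounds the defect of such a certificate with no separation assumption.

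Section 2 studies the fixed points, and Section 3 relates them to the iterates. Section 4 proves the matching lower bounds.

**Notation.** We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_j$ for the $j$th largest singular value. Matrix inequalities and $(\cdot)_+$ are entrywise. We put $G=\tilde A^\top\tilde A$. The *classes* $\pi_1,\dots,\pi_r$ of $C\in\mathbb O_+^{n\times r}$ are the disjoint supports of its columns $c_1,\dots,c_r$, and $\pi_0$ indexes its zero rows. For $P,Q\in\mathcal P$,

$$\|P-Q\|^2=2\langle P,P-Q\rangle,\qquad 2f(Q)-2f(P)=\langle G,P-Q\rangle. \tag{1.5}$$

## 2. Characterization of fixed points.

This section defines the fixed points and constructs multipliers for them in Lemma 2.3. The sufficiency of both inequalities in (1.4) follows from that lemma.

The AL function of [6] is

$$\mathcal L(X,P,\Lambda,\rho)=f(P)+\langle\Lambda,X-P\rangle+\tfrac\rho2\|X-P\|^2,$$

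where all matrices are symmetric. A *sweep* minimizes it first over $P\in\mathcal P$ and then over $X\ge0$:

$$P^+\in\operatorname*{argmax}_{Q\in\mathcal P}\ \langle G+2\Lambda+2\rho X,\,Q\rangle,\qquad X^+=(P^+-\Lambda/\rho)_+ . \tag{2.1}$$

The multiplier update is

$$\Lambda^+=\Lambda+\rho(X^+-P^+)=(\Lambda-\rho P^+)_+ . \tag{2.2}$$

In particular, $\Lambda^+\ge0$ and $\langle\Lambda^+,X^+\rangle=0$.

**DEFINITION 2.1.** *A multiplier for $P\in\mathcal P_+$ is a symmetric $\Lambda\ge0$ with $\langle\Lambda,P\rangle=0$. For $\rho\ge0$, we call $P\in\mathcal P_+$ a $\rho$-fixed point if it has a multiplier such that*

$$\langle G+2\Lambda,\,P-Q\rangle\ge-\rho\|P-Q\|^2\qquad\text{for all }Q\in\mathcal P. \tag{2.3}$$

For $\rho>0$, (1.5) shows that this is exactly the condition for (2.1)–(2.2) to be able to reproduce the state $(X,\Lambda)=(P,\Lambda)$. Since $\langle\Lambda,P-Q\rangle\le0$ when $Q\ge0$, a $\rho$-fixed point satisfies

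$$f(P)\le f(Q)+\tfrac\rho2\|P-Q\|^2\qquad\text{for all }Q\in\mathcal P_+. \tag{2.4}$$

**LEMMA 2.2.** *Let $Y\in\mathbb R_+^{m\times\ell}$ and $1\le k\le\ell$. If the nonzero columns of $Y$ lie on at most $k$ rays, then $Y=YCC^\top$ for some $C\in\mathbb O_+^{\ell\times k}$, and each nonzero column of $YC$ lies on one of these rays.*

*Proof.* Divide the indices into exactly $k$ nonempty groups so that the nonzero columns in each group lie on one ray. For each group, take the normalized vector of its column norms as a column of $C$. If all these norms vanish, take any nonnegative unit vector supported on the group. ∎

**LEMMA 2.3.** *Let $Y\in\mathbb R_+^{m\times n}$ and $C\in\mathbb O_+^{n\times r}$. Put $P=CC^\top$, $B=YC=[b_1,\dots,b_r]$ and $R=Y-BC^\top$. Let $s\le\min_p\|b_p\|^2$, define $t\in\mathbb R^r$ by $t_p=(\|b_p\|^2-s)^{1/2}$, and suppose that*

$$Y^\top B\le C(sI+tt^\top). \tag{2.5}$$

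*Assume also that $s\le0$, or that all nonzero columns of $R$ belong to one class. Then $P$ has a multiplier $\Lambda$ such that*

$$\langle Y^\top Y+2\Lambda,\,P-Q\rangle\ge\tfrac12\big(s-\|R\|^2\big)\|P-Q\|^2\qquad\text{for all }Q\in\mathcal P. \tag{2.6}$$

*Proof.* Let $\Theta=sI+tt^\top$ and $W=C\Theta-Y^\top B\ge0$. The rows of $W$ indexed by $\pi_0$ are also nonpositive, so they vanish. The symmetric matrix $(\omega_{pq}):=C^\top W=\Theta-B^\top B$ has zero diagonal, and $\omega_{pq}=t_pt_q-b_p^\top b_q$ for $p\ne q$.

Let $w_{pq}$ be column $q$ of $W$ with the entries outside $\pi_p$ set to zero. Then $\omega_{pq}=c_p^\top w_{pq}\ge0$, and $\omega_{pq}=0$ forces $w_{pq}=0$. Summing over ordered pairs, define

$$2\Lambda=\sum_{\omega_{pq}>0}\frac{w_{pq}w_{qp}^\top}{\omega_{pq}},\qquad S=Y^\top Y+2\Lambda .$$

Then $\Lambda$ is a multiplier for $P$ and $2\Lambda C=W$. Hence $SC=C\Theta$. It follows that $S$ commutes with $P$, and its eigenvalues on the range of $P$ are at least $s$.

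Now let $C^\top z=0$. For $0\le p\le r$, let $z_p$ be the part of $z$ supported on $\pi_p$, and put $\xi_p=Yz_p$. Since $C^\top z_p=0$, we have $\xi_p=Rz_p$ and $W^\top z_p=-B^\top\xi_p$. Thus $w_{pq}^\top z=-b_q^\top\xi_p$ for $p,q\ge1$. In particular $b_p^\top\xi_p=0$, and

$$z^\top Sz=\sum_{p,q=0}^r\xi_p^\top\xi_q+\sum_{\omega_{pq}>0}\frac{(b_q^\top\xi_p)(b_p^\top\xi_q)}{\omega_{pq}} . \tag{2.7}$$

We claim that each pair $(p,q)$ contributes at most $\|\xi_p\|\|\xi_q\|$ to (2.7). This is clear unless its term in the second sum is nonzero. In that case $R$ is nonzero on two classes, so $s\le0$. Moreover, $b_p$ and $b_q$ are linearly independent. Set $u=b_p/\|b_p\|$, $v=b_q/\|b_q\|$ and

$$H=I-\frac{(u-v)(u-v)^\top}{1-u^\top v},\qquad \lambda=\frac{\|b_p\|\|b_q\|-b_p^\top b_q}{\omega_{pq}} .$$

The matrix $H$ is a Householder reflection, and $s\le0$ gives $0<\lambda\le1$. Because $u^\top\xi_p=v^\top\xi_q=0$, the contribution of $(p,q)$ equals

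$$(1-\lambda)\,\xi_p^\top\xi_q+\lambda\,\xi_p^\top H\xi_q ,$$

which proves the claim. Let $R_p$ consist of the columns of $R$ in $\pi_p$. The Cauchy–Schwarz inequality yields

$$z^\top Sz\le\Big(\sum_{p=0}^r\|R_p\|\|z_p\|\Big)^2\le\|R\|^2\|z\|^2 .$$

We finish with the usual curvature argument for projections (cf. [14]). Since $S$ commutes with $P$,

$$\langle S,P-Q\rangle=\langle S,P(I-Q)P\rangle-\langle S,(I-P)Q(I-P)\rangle .$$

The two matrices paired with $S$ on the right are positive semidefinite with trace $\frac12\|P-Q\|^2$. They are supported on the range and the null space of $P$, respectively. The two eigenvalue bounds give (2.6). ∎

Call $P=CC^\top\in\mathcal P_+$ *consistent* for $\tilde A$ if each column of $\tilde AP$ is a nearest point to the corresponding column of $\tilde A$ in $\bigcup_q\mathbb R_+b_q$, where $b_q=\tilde Ac_q$. This is the nearest-ray assignment used in [13].

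**THEOREM 2.4.** *A consistent $P$ is a $\rho$-fixed point for every $\rho\ge f(P)$. Every global minimizer of (1.1) is consistent. In particular, every global minimizer is a $\rho$-fixed point when $2\rho\ge\|\Delta A\|^2$.*

*Proof.* Let $\tilde a_i$ and $h_i$ be the $i$th columns of $\tilde A$ and $\tilde AP$. The union of the rays is a cone, so consistency gives $\|\tilde a_i-h_i\|^2=\|\tilde a_i\|^2-\|h_i\|^2$. Comparison with the projection of $\tilde a_i$ onto $\mathbb R_+b_q$ gives $\tilde a_i^\top b_q\le\|h_i\|\|b_q\|$. With $t_p=\|b_p\|$ we have $\|h_i\|=(Ct)_i$, so (2.5) holds for $Y=\tilde A$ and $s=0$. As $\|R\|^2=2f(P)$, (2.6) implies (2.3).

If $P$ is not consistent, moving one column of $\tilde AP$ to a closer point on the rays produces $A'\ge0$ with $\|\tilde A-A'\|^2<2f(P)$. By Lemma 2.2, $A'=A'P'$ for some $P'\in\mathcal P_+$. Then

$$2f(P')=\|(\tilde A-A')(I-P')\|^2<2f(P),$$

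so $P$ is not a global minimizer. Finally, the optimal value is at most $f(P_*)\le\frac12\|\Delta A\|^2$. ∎

**LEMMA 2.5.** *If $0\le2\rho<\sigma^2$, then $P_*$ has a multiplier $\Lambda_*$ such that, for all $Q\in\mathcal P$,*

$$\langle G+2\Lambda_*,P_*-Q\rangle-\rho\|Q-P_*\|^2\ge\frac{\sigma^2-2\rho}{4}\big(\|Q-P_*\|^2-\mathcal E_\rho^2\big). \tag{2.8}$$

*Proof.* We apply Lemma 2.3 with $Y=A$, $C=C_*$ and $s=\sigma^2$, so that $R=0$. Every $2\times2$ principal submatrix of $B_*^\top B_*-\sigma^2I$ is positive semidefinite. Hence $s\le\min_p\|b_p^*\|^2$ and $B_*^\top B_*\le sI+tt^\top$. Multiplication by $C_*$ gives (2.5). Let $\Lambda$ be the resulting multiplier.

For $\theta\in(0,1)$, Young's inequality gives

$$\|\tilde A(I-Q)\|^2\ge\theta\|A(I-Q)\|^2-\frac{\theta}{1-\theta}\|\Delta A\|^2 .$$

Also $\|\tilde A(I-P_*)\|\le\|\Delta A\|$ and $\|A(I-Q)\|^2=\langle A^\top A,P_*-Q\rangle$. With $\Lambda_*=\theta\Lambda$, we obtain from (1.5) and (2.6) that

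$$\langle G+2\Lambda_*,P_*-Q\rangle\ge\frac{\theta\sigma^2}{2}\|Q-P_*\|^2-\frac{\|\Delta A\|^2}{1-\theta}.$$

The choice $\theta=(\sigma^2+2\rho)/(2\sigma^2)$ gives (2.8). ∎

**THEOREM 2.6.** *If $0\le2\rho<\sigma^2$, every $\rho$-fixed point satisfies $\|P-P_*\|\le\mathcal E_\rho$. Every global minimizer of (1.1) satisfies $\|P-P_*\|\le\mathcal E_0=2\sqrt2\,\|\Delta A\|/\sigma$.*

*Proof.* A $\rho$-fixed point satisfies $\langle G,P_*-P\rangle\le\rho\|P-P_*\|^2$ by (2.4). A global minimizer satisfies the same inequality with $\rho=0$. Since $\langle\Lambda_*,P_*-P\rangle\le0$, the left side of (2.8) is nonpositive at $Q=P$. ∎

*Remark 2.7.* Since $\sigma\ge\sigma_r(A)$, Theorem 2.6 implies (1.2). It also covers matrices of rank less than $r$, and the gain can be arbitrarily large. For $B_*=[e_1,\,e_2,\,e_1+e_2+\epsilon e_3]$ we have $\sigma>0.6$, whereas $\sigma_3(A)\to0$ as $\epsilon\to0$.

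## 3. The augmented Lagrangian algorithm.

We now transfer the error bound to the iterates. The following is [6, Algorithms 3.1 and 3.2], written in the variable $P$ and without the outer stopping tests.

**Algorithm 3.1.** Choose $P^{\rm feas}\in\mathcal P_+$, by default $\operatorname{diag}(0,I_r)$. Choose $\Gamma\ge f(P^{\rm feas})$, $\rho_0>0$, $\gamma>1$ and $\eta,\tau\in(0,1)$, and set $\Lambda^0=0$. For $k=0,1,\dots$:

1. If $k=0$ or $\mathcal L(X^{k-1},P^{k-1},\Lambda^k,\rho_k)>\Gamma$, start from $(P^{\rm feas},P^{\rm feas})$. Otherwise start from $(X^{k-1},P^{k-1})$.
2. Perform a finite positive number of sweeps with $(\Lambda^k,\rho_k)$ to obtain $(X^k,P^k)$.
3. Set $F^k=X^k-P^k$ and $\Lambda^{k+1}=\Lambda^k+\rho_kF^k$.
4. If $k>0$ and $\|F^k\|\le\eta\|F^{k-1}\|$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\max\{\gamma\rho_k,\|\Lambda^{k+1}\|^{1+\tau}\}$.

### 3.1. Accumulation points.

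The next result holds for any rule that selects the number of sweeps.

**THEOREM 3.1.** *If $\rho:=\sup_k\rho_k$ is finite, every accumulation point $P$ of $\{P^k\}$ is a $\rho$-fixed point. If moreover $2\rho<\sigma^2$, then $\|P-P_*\|\le\mathcal E_\rho$.*

*Proof.* The penalty increases only finitely often. So for large $k$ we have $\rho_k=\rho$ and $\|F^k\|\le\eta\|F^{k-1}\|$. Hence $\sum_k\|F^k\|<\infty$, and $\Lambda^k$ converges to some $\Lambda$.

Put $L_k=\mathcal L(X^k,P^k,\Lambda^k,\rho)$. This sequence is bounded below, since $L_k\ge-\|\Lambda^k\|^2/(2\rho)$. For large $k$, the sweeps start at a value of $\mathcal L$ no greater than

$$\mathcal L(X^{k-1},P^{k-1},\Lambda^k,\rho)=L_{k-1}+\rho\|F^{k-1}\|^2,$$

because a restart replaces a value above $\Gamma$ by $f(P^{\rm feas})\le\Gamma$. Let $\hat X^k$ be the matrix $X$ entering the last sweep. No step of a sweep increases $\mathcal L$, and $\mathcal L$ is $\rho$-strongly convex in $X$. Therefore

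$$L_k+\tfrac\rho2\|\hat X^k-X^k\|^2\le L_{k-1}+\rho\|F^{k-1}\|^2 .$$

Summation shows that $\hat X^k-X^k\to0$. Along a subsequence with $P^k\to P$, we thus have $X^k\to P$ and $\hat X^k\to P$. We pass to the limit in

$$X^k\ge0,\quad\Lambda^{k+1}\ge0,\quad\langle\Lambda^{k+1},X^k\rangle=0,\quad\langle G+2\Lambda^k+2\rho\hat X^k,P^k-Q\rangle\ge0\quad(Q\in\mathcal P).$$

This shows that $P\in\mathcal P_+$ and that $\Lambda$ is a multiplier satisfying (2.3). Theorem 2.6 gives the last assertion. ∎

### 3.2. A constant penalty.

The real-data experiments in [6] use one sweep per multiplier update. If the penalty is also held constant and restarts are omitted, the error bound holds on average whether or not the iterates converge. The proof uses the standard Lyapunov function for alternating direction methods [4].

**THEOREM 3.2.** *Let $0<2\rho<\sigma^2$. Apply (2.1)–(2.2) repeatedly from any symmetric $X^0,\Lambda^0$, obtaining $P^1,P^2,\dots$. With $\Lambda_*$ from Lemma 2.5, for every $K\ge1$,*

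$$\frac1K\sum_{k=1}^K\|P^k-P_*\|^2\le\mathcal E_\rho^2+\frac{4\big(\rho\|X^0-P_*\|^2+\rho^{-1}\|\Lambda^0-\Lambda_*\|^2\big)}{(\sigma^2-2\rho)K}.$$

*Proof.* For one step, put $D=X-P_*$, $U=(\Lambda-\Lambda_*)/\rho$, $V=\|D\|^2+\|U\|^2$ and $E=P^+-P_*$. By (2.1), $\langle G+2\Lambda+2\rho X,E\rangle\ge0$. Add (2.8) with $Q=P^+$, and use $\|E\|^2=2\langle P^+,E\rangle$. This gives

$$2\rho\langle U+D-E,E\rangle\ge\tfrac14(\sigma^2-2\rho)\big(\|E\|^2-\mathcal E_\rho^2\big).$$

By (2.2), $D^+-U^+=E-U$ and $\rho\langle D^+,U^+\rangle=-\langle X^+,\Lambda_*\rangle-\langle P_*,\Lambda^+\rangle\le0$. Hence

$$V^+\le\|E-U\|^2=V-\|D-E\|^2-2\langle U+D-E,E\rangle .$$

Thus $\frac14(\sigma^2-2\rho)(\|E\|^2-\mathcal E_\rho^2)\le\rho(V-V^+)$. Summing over $K$ steps proves the theorem. ∎

## 4. Lower bounds.

We give three constructions: one for the coefficient in (1.3) and one for each end of (1.4). Zero rows may be appended to any example to meet the convention $m\ge n$ of [6].

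### 4.1. The coefficient in the error bound.

The first construction assigns a short column to the wrong one of two nearly parallel rays.

**THEOREM 4.1.** *Fix $2\le r<n$ and $\kappa\in[0,1)$. Consider all pairs $A\ne\tilde A$ as in Section 1 and all $\rho$-fixed points $P$ with $2\rho=\kappa\sigma^2$. Then*

$$\sup\ \frac{\sigma\|P-P_*\|}{\|\Delta A\|}=\frac{2\sqrt2}{1-\kappa}.$$

*The constant $2\sqrt2$ for global minimizers in (1.2) and Theorem 2.6 is also best possible.*

*Proof.* Theorem 2.6 gives the upper bound. For the lower bound, fix $x\in(\frac{1-\kappa}2,1)$ and $\nu\in(1-2x,\kappa)$. Let $u,v$ be nonnegative unit vectors in $\operatorname{span}(e_1,e_2)\subseteq\mathbb R^r$ with $u^\top v=h\in(0,1)$. Put

$$y=(1-x)u+xv,\qquad\alpha=v^\top y=1-(1-x)(1-h),\qquad s=-\nu(1-h).$$

Take $h$ close enough to $1$ that $1-2x<\nu\alpha$. Since $\nu>-1$ and $u^\top y=\alpha+(1-2x)(1-h)$, we have

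$$h<1-s,\qquad u^\top y<(1-s)\alpha. \tag{4.1}$$

For $\delta>0$, let

$$A=[u,\ v,\ \delta u,\ e_3,\dots,e_r,\ 0,\dots,0],\qquad\tilde A=[u,\ v,\ \delta y,\ e_3,\dots,e_r,\ 0,\dots,0].$$

Then $\|\Delta A\|=\delta x\sqrt{2(1-h)}$, and $\sigma^2=\sigma_r(A)^2\to1-h$ as $\delta\to0$.

Let $C$ have the classes $\{1\},\{2,3\},\{4\},\dots,\{r+1\}$, where $(C_{22},C_{32})$ is the positive leading right singular vector of $[v,\delta y]$. Use the notation of Lemma 2.3 with $Y=\tilde A$. We have $s<1\le\min_p\|b_p\|^2$, and as $\delta\to0$,

$$C_{22}\to1,\qquad C_{32}/\delta\to\alpha,\qquad b_2\to v,\qquad t_1t_2\to1-s .$$

Entry $(i,q)$ of (2.5) holds with equality when $i\in\pi_q$. The only other entries with a nonzero left side are

$$u^\top b_2\le t_1t_2,\qquad h\le C_{22}t_1t_2,\qquad\delta u^\top y\le C_{32}t_1t_2 .$$

These hold for small $\delta$ by (4.1). The residual $R$ is supported on one class and tends to zero. Since $\nu<\kappa$, we have $s-\|R\|^2>-\kappa\sigma^2=-2\rho$ for small $\delta$. By Lemma 2.3, $P=CC^\top$ is a $\rho$-fixed point.

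Entries $(1,3)$ and $(2,3)$ of $P-P_*$ are $-\delta+o(\delta)$ and $\alpha\delta+o(\delta)$. Apart from their transposes, all other entries are $o(\delta)$. Hence

$$\lim_{\delta\to0}\frac{\sigma\|P-P_*\|}{\|\Delta A\|}=\frac{\sqrt{1+\alpha^2}}{x}.$$

Let $h\to1$ and then $x\downarrow(1-\kappa)/2$. When $\kappa=0$, (2.4) shows that $P$ is a global minimizer, which proves the last assertion. ∎

The final inequality for $s-\|R\|^2$ is strict, so $P$ is the unique maximizer in (2.1) at the constructed state. The iteration started there is constant. Thus the term $\mathcal E_\rho^2$ in Theorem 3.2 is optimal as well.

### 4.2. The upper end of the window.

The next construction applies to a prescribed matrix $A$. Its hypothesis holds, for example, if $r\ge3$ and every class has at least two elements.

**THEOREM 4.2.** *Suppose that at least $r-1$ columns of $A$ lie outside the two classes of some pair attaining $\sigma$. For every $\rho>0$, there are a matrix $\tilde A\ge0$ and a $\rho$-fixed point $P$ for $\tilde A$ such that*

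$$\|\Delta A\|=\big(\sigma-\sqrt{2\rho}\,\big)_+,\qquad\|P-P_*\|\ge\sqrt2 .$$

*Proof.* Let the pair be $(1,2)$, and let $(v_1,v_2)\ge0$ be a leading unit right singular vector of $[b_1^*,b_2^*]$. Put $c=v_1c_1^*+v_2c_2^*$ and $b=Ac$, where $c_p^*$ is column $p$ of $C_*$. For $p=1,2$, the vector $v_pb$ is the projection of $b_p^*$ onto $\mathbb R_+b$, and

$$\|b_1^*-v_1b\|^2+\|b_2^*-v_2b\|^2=\sigma^2. \tag{4.2}$$

Apply Lemma 2.2 with $k=r-1$ to the columns outside the two classes. Extend the resulting $r-1$ vectors by zeros and adjoin $c$. This gives $C\in\mathbb O_+^{n\times r}$. With $P=CC^\top$, the matrices $AP$ and $A$ agree outside the two classes, and $\|A-AP\|=\sigma$ by (4.2).

Each nonzero column of $AC$ other than $b$ lies on a ray $\mathbb R_+b_q^*$ with $q\ge3$. For $p\le2$ and any scalar $\mu$, the definition of $\sigma$ and (4.2) give

$$\|b_p^*-\mu b_q^*\|\ge\sigma\ge\|b_p^*-v_pb\|.$$

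Hence $P$ is consistent for $A$.

Now put $\lambda=\min\{1,\sqrt{2\rho}/\sigma\}$ and $\tilde A=\lambda A+(1-\lambda)AP\ge0$. Then $\tilde AC=AC$, so the rays are unchanged. Each column has moved toward a nearest point on their union, and that point remains nearest. Thus $P$ is consistent for $\tilde A$, with $f(P)=\lambda^2\sigma^2/2\le\rho$. By Theorem 2.4, it is a $\rho$-fixed point. Also $\|\Delta A\|=(1-\lambda)\sigma$.

Finally, the unit vector $v_2c_1^*-v_1c_2^*$ lies in the range of $P_*$ and the null space of $P$. Therefore $\|P-P_*\|^2=2\langle P_*,I-P\rangle\ge2$. ∎

For $2\rho<\sigma^2$, the ratio of error to noise in Theorem 4.2 is at least $(\sigma+\sqrt{2\rho})/(2\sigma)$ times the coefficient in (1.3). This factor exceeds $1/2$ and tends to $1$ at the threshold. For $2\rho\ge\sigma^2$, no noise is needed. The threshold can also be seen from the default initial point.

**Example 4.3.** Let $\tilde A=A=[e_1,e_2,e_2]$ and $r=2$, so that $\sigma=1$. With $P^{\rm feas}=\operatorname{diag}(0,1,1)$, the matrix $G+2\rho_0P^{\rm feas}$ has eigenvalues $1$, $2\rho_0$ and $2+2\rho_0$. The corresponding eigenvectors are $e_1$, $e_2-e_3$ and $e_2+e_3$. If $2\rho_0<\sigma^2$, Algorithm 3.1 reaches $P_*$ in one sweep and stays there. If $2\rho_0>\sigma^2$, it never leaves $P^{\rm feas}$, which is at distance $\sqrt2$ from $P_*$.

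### 4.3. The lower end of the window.

The last construction uses many short columns that are almost tied between two clusters. Moving some of them to the other cluster gains an amount governed by subset sums of their residuals. The eigenvalue step in (2.1) responds instead to the Euclidean norm of the residuals. The classical sequence $j^{-1/2}$ separates these quantities by a logarithmic factor.

**THEOREM 4.4.** *Let $r=2$ and $\epsilon\in(0,1)$. There exist $n$, $A$ and $\tilde A$ with $\sigma=1$ and $0<\|\Delta A\|\le\epsilon$ such that (1.1) has a unique global minimizer, and this minimizer is not a $\rho$-fixed point for any $2\rho\le(1-\epsilon)\|\Delta A\|^2$.*

*Proof.* Fix $N\ge1$, and let $n=N+2$ and $H_N=\sum_{j=1}^N1/j$. For $1\le j\le N$, put

$$\zeta_j=\sqrt{N/j},\qquad\bar\zeta=\sum_{i=1}^N\zeta_i,\qquad\mu_j=5N-\bar\zeta\zeta_j,\qquad y_j=(1+\mu_j\delta^2,\ 1,\ \zeta_j)^\top .$$

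For small $\delta>0$, the matrix $\tilde A=[\delta y_1,\dots,\delta y_N,e_1,e_2]$ is nonnegative. Obtain $A$ by replacing the last two entries of every $y_j$ by zero. Then $A$ has an ONMF with $\sigma=1$, and

$$\|\Delta A\|^2=N(H_N+1)\delta^2. \tag{4.3}$$

All asymptotic estimates below are for fixed $N$ and $\delta\to0$.

*Step 1: the global minimizer.* Let $e$ be a unit vector and $T$ a bounded symmetric matrix. The largest eigenvalue of $ee^\top+\delta^2T$ is simple for small $\delta$. This eigenvalue and its unit eigenvector are

$$1+\delta^2e^\top Te+\delta^4\|(I-ee^\top)Te\|^2+O(\delta^6),\qquad e+\delta^2(I-ee^\top)Te+O(\delta^4). \tag{4.4}$$

Minimizing $f$ means maximizing $\|\tilde AC\|^2$. The two classes of any $C$ extend to a partition of the columns. For a given partition, the maximum is the sum of the squared spectral norms of the two submatrices.

If the columns $e_1,e_2$ are in the same part, this sum is $1+O(\delta^2)$. Otherwise, let $J\subseteq\{1,\dots,N\}$ index the short columns grouped with $e_2$, and let $J'$ be its complement. Write $\zeta(J)$ and $\mu(J)$ for sums over $J$. By (4.4), the sum is $2+N\delta^2+\Phi(J)\delta^4+O(\delta^6)$, where

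$$\Phi(J)=2\mu(J')+|J'|^2+\zeta(J')^2+|J|^2+\zeta(J)^2 .$$

Since $\zeta(J)\le2\sqrt{N|J|}$, we obtain

$$\Phi(J)-\Phi(\emptyset)=-12N|J|+2|J|^2+2\zeta(J)^2\le-2N|J| .$$

For small $\delta$, the unique optimal partition therefore has $J=\emptyset$. The unique minimizer is $P=CC^\top$ with $C=[c,e_n]$. Here $c$ is the positive leading right singular vector of the first $n-1$ columns, extended by zero.

The corresponding singular value is $\beta=1+O(\delta^2)$. By (4.4), the left singular vector is $u=e_1+\delta^2(0,N,\bar\zeta)^\top+O(\delta^4)$. Hence

$$C_{11}=\delta y_1^\top u/\beta=\delta\big(1+6N\delta^2+O(\delta^4)\big)/\beta. \tag{4.5}$$

*Step 2: the penalty.* Suppose that $P$ is a $\rho$-fixed point with multiplier $\Lambda$. Put $S=G+2\Lambda$ and $M=I-P$. Complementarity confines $\Lambda$ to the off-diagonal entries of the last row and column. As $Me_n=0$, it follows that $MSM=MGM$.

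By (2.3), $P$ maximizes $\langle S+2\rho P,\cdot\rangle$ over $\mathcal P$. The range of such a maximizer is spanned by eigenvectors for the $r$ largest eigenvalues (the equality case of Ky Fan's principle; see [12]). With $\Theta=C^\top SC$, this gives

$$SC=C\Theta,\qquad\lambda_{\min}(\Theta)+2\rho\ge\|\tilde AM\|_2^2 . \tag{4.6}$$

We have $\Theta_{11}=\beta^2$ and $\Theta_{22}=1$. Entry $(1,2)$ of the first relation in (4.6) gives $C_{11}\Theta_{12}=S_{1n}\ge G_{1n}=\delta$. By (4.5), $\Theta_{12}\ge\beta(1-6N\delta^2)-O(\delta^4)$. The Rayleigh quotient at $(1,-\beta)^\top$ now yields

$$\lambda_{\min}(\Theta)\le\frac{2\beta^2-2\beta\Theta_{12}}{1+\beta^2}\le6N\delta^2+O(\delta^4).$$

On the other hand, the third row of $\tilde A$ gives

$$\|\tilde AM\|_2^2\ge\|e_3^\top\tilde A\|^2-\|e_3^\top\tilde AC\|^2=NH_N\delta^2-O(\delta^4).$$

Combining these estimates with (4.3) and (4.6), we find

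$$\frac{2\rho}{\|\Delta A\|^2}\ge\frac{H_N-6}{H_N+1}-O(\delta^2),$$

where the remainder does not depend on $\rho$ or $\Lambda$. Choose $N$ with $7/(H_N+1)<\epsilon$, and then choose $\delta$ small enough. ∎

By Theorem 3.1, on these data Algorithm 3.1 cannot have the global minimizer as an accumulation point unless its penalty exceeds $(1-\epsilon)\|\Delta A\|^2/2$. This holds for every choice of initial point, parameters and numbers of sweeps. Since the optimal value is at most $\|\Delta A\|^2/2$, the threshold $\rho\ge f(P)$ in Theorem 2.4 is also sharp for global minimizers. The dimension in this construction is exponential in $1/\epsilon$.

## 5. Conclusions.

Assume $\sigma>0$. In the window $\|\Delta A\|^2\le2\rho<\sigma^2$, the fixed points of the null space AL method include every global minimizer, and all of them lie within $\mathcal E_\rho$ of the true projection. In the worst case, neither end of the window can be relaxed and the coefficient in $\mathcal E_\rho$ cannot be reduced.

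We have not shown that the fixed points in Theorems 4.1 and 4.2 attract nearby iterates, or that the adaptive rule of Algorithm 3.1 keeps the penalty inside the window. Both questions are left open.
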